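# Paired Balancing for Treatment Regimes with Binary Outcomes: Minimax Rates under a Monotone Treatment-Free Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression methods learn a treatment regime by estimating a blip parameter. For binary outcomes, Jiang, Wallace and Thompson (2022) showed that a generalized linear model with balancing weights is approximately consistent. Their argument leaves an error that is quadratic in the misspecification of the treatment-free function and does not shrink with the sample size. We adjust each patient's weight using the residual of a matched patient. For any analytic link, this replaces the quadratic error by a cubic one, plus a term that vanishes as the matches become close. We then let the treatment-free function be an unknown, possibly discontinuous, monotone function of $d$ covariates. If the treatment model has error at most $\varepsilon$, a screened version of our estimator has mean error at most a constant times
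$$n^{-1/2}+n^{-2/(d+2)}\big(\varepsilon+n^{-1/(d+2)}\big)^{d/(d+2)}.$$
Unless the link is of identity or log type, no estimator improves on this by more than a logarithmic factor. With a correct treatment model, root-$n$ estimation is therefore possible exactly when $d\le3$, and the minimax exponent for $d\ge4$ is $(3d+4)/(d+2)^2$.

## 1 Introduction

*Precision medicine* seeks the best treatment for each patient, and a *dynamic treatment regime* expresses this choice as a rule based on the patient's history. Regression approaches separate the outcome model into a *blip function*, which determines the rule, and a *treatment-free function*, which is a nuisance. For continuous outcomes, G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (Wallace and Moodie, 2015) tolerate a wrong treatment-free model when the treatment model is right.

Binary outcomes are harder, because averaging over unmodeled variation in risk changes the effect on a logit or probit scale (Neuhaus and Jewell, 1993). The dynamic weighted generalized linear model (dWGLM) of Jiang et al. (2022) cancels the first-order effect of misspecification. Their Theorem 1 accordingly asserts only approximate consistency.

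Other methods go further. For the logit link, exact double robustness is available if one models treatment among patients with $Y=0$ in place of the propensity score (Tchetgen Tchetgen et al., 2010). Orthogonal scores accept flexible nuisance fits and have errors quadratic in the errors of those fits (Gao and Hastie, 2021). Higher-order corrections are developed by Waterman and Lindsay (1996), Robins et al. (2008) and Bonhomme et al. (2024). Honoré and Powell (2005) remove the nuisance function from a logit model by comparing close pairs.

The minimax theory of Robins et al. (2008, 2009) rests on smoothness. In medicine it is often easier to believe that risk is *monotone* in each covariate, possibly with jumps at clinical thresholds. Root-$n$ theory exists for one monotone covariate (Banerjee et al., 2009) and for additive monotone regression (Cheng, 2009). A general monotone function of $d\ge2$ covariates, however, can be learned only with squared error about $n^{-1/d}$ (Han et al., 2019), and the usual bound for an orthogonal score inherits that rate. We know of no earlier minimax rate for the blip parameter in this setting.

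We first sharpen the balancing theorem of Jiang et al. for an arbitrary bounded treatment-free function. We then use it to find the minimax rate under monotonicity, up to logarithms, in every dimension and for every accuracy of the treatment model.

Section 2 presents the balancing property, the estimator and its error bound. Section 3 gives the lower bound, and Section 4 discusses what remains open. Proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and settings

Like Theorem 1 of Jiang et al., our results concern a single decision. We observe $n$ independent copies of $(X,A,Y)$, with covariates $X$, binary treatment $A$ and binary outcome $Y$. Let $g$ be the link and $h=g^{-1}$. The model is
$$\mathbb P(Y=1\mid X,A)=h\{f(X)+A\psi^\top Z\},\tag{1}$$
where $Z=z(X)\in\mathbb R^p$ holds the known tailoring variables and $f$ is the treatment-free function. Under the usual causal assumptions, the optimal rule treats when $\psi^\top Z>0$.

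Write $\pi(x)=\mathbb P(A=1\mid X=x)$. Let $\tilde f$ and $\tilde\pi$ be working versions of $f$ and $\pi$, either fixed or fitted on separate data, with errors
$$r=f-\tilde f,\qquad \rho=\pi-\tilde\pi .$$
All functions are measurable, and throughout we assume:

1. $|Z|\le1$ and $\psi\in\Psi=\{\varphi:|\varphi|\le B\}$, where $B>0$.
2. $f$ and $\tilde f$ take values in a compact interval $I$ with nonempty interior, and $\pi$ and $\tilde\pi$ take values in $[\eta,1-\eta]$, where $0<\eta\le1/4$.
3. On a neighborhood of $I+[-B,B]$, the function $h$ is real analytic, $0<h<1$ and $h'>0$.

The logit, probit, complementary log-log and robit links all qualify. Put $\chi=h''/(2h')$. The letters $c$ and $C$ denote positive constants that depend only on the link, the dimensions and the fixed bounds in the assumptions. They never depend on $n$ or on the tolerance $\varepsilon$ introduced below.

### 2.2 Weighted regression with binary outcomes

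For a candidate value $\varphi$ of $\psi$, define for each patient
$$u=\tilde f(X)+A\varphi^\top Z,\qquad e=\frac{Y-h(u)}{h'(u)},\qquad D=\{A-\tilde\pi(X)\}Z .$$
With $\kappa(A,X)=h'(u)$, the balancing criterion of Jiang et al. is
$$(1-\pi)\,w(0,x)\kappa(0,x)=\pi\, w(1,x)\kappa(1,x).$$
The weights $w=|A-\pi|/\kappa$ satisfy it. With these weights, the treated-arm score minus the untreated-arm score is $De$ with $\tilde\pi=\pi$.

At $\varphi=\psi$, Taylor's formula gives $\mathbb E[e\mid X,A]=r+\chi(u)r^2+O(|r|^3)$. Balancing removes the term $r$. The term $\chi(u)r^2$ survives because $\chi(u)$ depends on the treatment received.

### 2.3 Balancing property

Arrange patients in $N$ disjoint pairs, without using their treatments or outcomes. Subscripts 1 and 2 refer to the members of a pair, $\chi_i=\chi(u_i)$, and $\mathbb P_N$ is the average over pairs.

If $r_2$ is close to $r_1$, then $e_2$ is an independent measurement of $r_1$. Multiplying the first patient's weight by $1-\chi_1e_2$ then cancels the quadratic term. We therefore define
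$$S(\varphi)=\mathbb P_N[D_1e_1+D_2e_2],$$
$$U(\varphi)=\mathbb P_N\big[(D_1-D_2)\{e_1(1-\chi_1e_2)-e_2(1-\chi_2e_1)\}\big].$$
Let $\tilde\psi$ minimize $|S|$ over $\Psi$. The *paired estimator* $\hat\psi$ minimizes $|U|$ over $\{\varphi\in\Psi:|\varphi-\tilde\psi|\le a_0\}$, where $a_0$ is a small constant. Minimizers are chosen measurably.

**Theorem 1 (Balancing property for matched pairs).** *For each $\lambda>0$ there are $a_0,c_0,C>0$ with the following property. Condition on the covariates, the pairing and the working functions, and suppose that*
$$\mathbb P_N[Z_1Z_1^\top+Z_2Z_2^\top]\succeq\lambda\,\mathrm{Id},\qquad \mathbb P_N\big[(|\rho_1|+|\rho_2|)\,|Z_1-Z_2|\big]\le c_0.\tag{2}$$
*Then $\mathbb E|\hat\psi-\psi|\le C(N^{-1/2}+\mathcal R)$, where $\bar r=\max(|r_1|,|r_2|)$ and*
$$\mathcal R=\mathbb P_N\Big[|r_1-r_2|\big(\bar r+|\rho_1Z_1-\rho_2Z_2|\big)+\bar r^{\,3}\Big].\tag{3}$$

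**Proof of Theorem 1:** See Appendix A.

The second condition in (2) holds if the treatment model is correct, or if pairs are close in their tailoring variables. With a correct treatment model, $\mathcal R\le C\,\mathbb P_N\bar r^2$ however poor the matches are, which recovers the quadratic order of Jiang et al. With a correct treatment-free model, $\mathcal R=0$. Close matches improve the order even when both models are wrong.

**Corollary 1.** *Let $X$ have any law on $[0,1]^d$ with $\mathbb E ZZ^\top\succeq\lambda\,\mathrm{Id}$, and fix $f,\tilde f,\pi,\tilde\pi$. Form as many pairs as possible within the cells of a grid of side $b_n$, where $b_n\to0$ and $nb_n^d\to\infty$. Then*
$$\limsup_{n\to\infty}\mathbb E|\hat\psi-\psi|\le C\,\mathbb E|f(X)-\tilde f(X)|^3 .$$

The function $U$ is a second-order correction in the tradition of Waterman and Lindsay (1996), Robins et al. (2008) and Bonhomme et al. (2024). What we need from it is the form of (3), in which every quadratic term contains a within-pair difference.

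### 2.4 Screened and paired weighted regression

Let $\mathcal F$ be the class of functions $F$ on $[0,1]^d$ such that, after possibly reversing some coordinates, $F(x)+L\sum_lx_l$ is nondecreasing in each coordinate. The directions need not be known. The class contains every monotone function, every $L$-Lipschitz function, and every sum of one of each. Takatsu et al. (2023) use this kind of decomposition for regression. We add one assumption.

4. $X$ has a density on $[0,1]^d$ with values in $[\eta,1/\eta]$, the map $z$ is $L$-Lipschitz, $\mathbb E ZZ^\top\succeq\lambda\,\mathrm{Id}$, and $f\in\mathcal F$.

The density is unknown and need not be smooth. A monotone function is hard to estimate near its large jumps. But $\psi$ is the same everywhere, so we may discard those regions, and monotonicity lets us find them. Given a tolerance $\varepsilon\in[0,1]$ for the treatment model, the procedure is as follows.

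- **Step 1:** Split the sample into a pilot half and a main half. Cut $[0,1]^d$ into $M^d$ *cubes* of side $H=1/M$, where $M=\lceil n^{1/(d+2)}\rceil$.
- **Step 2:** In each cube $K$, average the outcomes of the untreated pilot patients, project the average onto $h(I)$, and apply $g$. Call the result $\hat t_K$, using any point of $I$ if there are no such patients. Set $\tilde f=\hat t_K$ on $K$.
- **Step 3:** Discard the cubes touching the boundary. For every other cube, let $V_K$ be the range of the values $\hat t$ over the block of $3^d$ cubes centered at $K$. Discard the $\lfloor\eta\lambda M^d/4\rfloor$ cubes with the largest $V_K$.
- **Step 4:** Cut each retained cube into $m^d$ *cells* of side $b=H/m$, where $m$ is the least positive integer such that
$$b\le\min\{n^{-1/d},(n\bar\varepsilon)^{-2/(d+2)}\},\qquad\bar\varepsilon=\varepsilon+n^{-1/(d+2)}.$$
- **Step 5:** In each cell with at least two main-half patients, pair the first two. Compute $\hat\psi$ from these pairs, or return $0$ if there are none.

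Pairing within very small cells follows Robins et al. (2008). The screening in Step 3 is what makes this optimal for monotone functions. Define
$$R_n(\varepsilon)=n^{-1/2}+n^{-2/(d+2)}\big(\varepsilon+n^{-1/(d+2)}\big)^{d/(d+2)}.$$

**Theorem 2 (Uniform consistency and rate).** *Under Assumptions 1–4, with a sufficiently small constant $a_0$:*

*(a) If $\sup|\pi-\tilde\pi|\le\varepsilon$, then $\mathbb E|\hat\psi-\psi|\le CR_n(\varepsilon)$.*

*(b) If $\pi,\tilde\pi\in\mathcal F$ and the procedure is run with $\varepsilon=0$, then $\mathbb E|\hat\psi-\psi|\le CR_n(0)$.*

**Proof of Theorem 2:** See Appendix B.

Here $R_n(0)=n^{-1/2}+n^{-(3d+4)/(d+2)^2}$, which is of order $n^{-1/2}$ exactly when $d\le3$. By (a), a treatment model accurate to $n^{-1/(d+2)}$ attains this rate. By (b), a monotone propensity score needs no model, since we may take $\tilde\pi\equiv1/2$. Taking $\varepsilon=1$ gives uniform consistency with an arbitrary propensity score.

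## 3 Optimality

**Theorem 3 (Minimax lower bound).** *Suppose $\chi$ is not constant. Let $X$ be uniform on $[0,1]^d$, let the first coordinate of $Z$ be a nonzero constant, and let $0\le\varepsilon\le1/4$. For all sufficiently large $n$, every estimator $\check\psi$ satisfies*
$$\sup\mathbb E|\check\psi-\psi|\ \ge\ c\,\big\{n^{-1/2}+R_n(\varepsilon)(\log n)^{-10}\big\}.$$
*The supremum is over $\psi\in\Psi$, coordinatewise nondecreasing $f$ with values in $I$, and $\pi$ with $\sup|\pi-1/2|\le\varepsilon$. If $\varepsilon\ge n^{-1/(d+2)}$, the logarithmic factor can be omitted.*

**Proof of Theorem 3:** See Appendix C.

The case $\varepsilon=0$ is a randomized trial with a known covariate law. Even there, four monotone covariates rule out root-$n$ estimation.

The condition on $\chi$ excludes only affine $h$ and $h(t)=\alpha+\beta e^{\gamma t}$. These are the risk-difference and relative-risk types of link, for which G-estimation with a known propensity score needs no treatment-free model.

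The table compares exponents of $1/n$ in error bounds for monotone $f$ and a correct treatment model, ignoring logarithms. The middle rows specialize the usual bounds to this class. For unscreened pairs, the bound balances a bias $b$ against a standard error $(n^2b^d)^{-1/2}$.

| Method | $d\ge2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| dWGLM with a linear predictor | $0$ | $0$ | $0$ |
| Orthogonal score with a monotone fit | $1/d$ | $1/3$ | $1/4$ |
| Unscreened close pairs, logit link | $2/(d+2)$ | $2/5$ | $1/3$ |
| Theorem 2 (optimal by Theorem 3) | $\min\{\frac12,\frac{3d+4}{(d+2)^2}\}$ | $1/2$ | $4/9$ |

The exponent has a simple interpretation. Jumps of height $H=n^{-1/(d+2)}$ can occur in every cube and are too small to locate. A fraction $b/H$ of the pairs meets a jump, and each such pair contributes a bias $H^2$. Balancing $Hb$ against $(n^2b^d)^{-1/2}$ gives the rate.

## 4 Conclusion and Discussion

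One additional factor in the balancing weights lowers the asymptotic error of weighted regression from quadratic to cubic in the misspecification. With a screened pilot fit, the same estimator is uniformly consistent over monotone treatment-free functions and has the optimal exponent.

A logarithmic gap remains when $d\ge4$ and the treatment model is very accurate. The procedure also uses $\varepsilon$ and the constants in the assumptions, and we have not studied it numerically. Our results assume a bounded treatment-free function and cover one decision, or the last of several. Finally, the lower bound concerns the blip parameter, and the treatment rule alone may be easier to learn.

## Appendix A. Proof of Theorem 1: Balancing property for matched pairs

Expectations are conditional as in the theorem. Let $\bar S$ and $\bar U$ be the means of $S$ and $U$, and put
$$W=\sup_\Psi\big(|S-\bar S|+|U-\bar U|\big),\qquad\delta=\mathbb P_N\bar r,\qquad v=\psi-\varphi .$$
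The summands of $S$ and $U$ are independent across pairs, and their derivatives in $\varphi$ of orders $0,\dots,p$ are bounded. Each such derivative of $S-\bar S$ or $U-\bar U$ thus has mean square at most $C/N$. Sobolev's inequality on the ball $\Psi$ gives $\mathbb EW\le CN^{-1/2}$.

For each patient let $\Delta=r+Av^\top Z$. By (1),
$$\mathbb E[e\mid A]=\frac{h(u+\Delta)-h(u)}{h'(u)}=\Delta+\chi(u)\Delta^2+O(|\Delta|^3).\tag{4}$$

**The preliminary estimator.** By the mean value theorem, the middle expression in (4) is $\Delta$ times a number in $[c,C]$. Also
$$\mathbb E[De]=Z\big\{\pi(1-\tilde\pi)\,\mathbb E[e\mid A=1]-(1-\pi)\tilde\pi\,\mathbb E[e\mid A=0]\big\}.$$
With (2), this gives $v^\top\bar S(\varphi)\ge c|v|^2-C\delta|v|$ and $|\bar S(\psi)|\le C\delta$. Since $|S(\tilde\psi)|\le|S(\psi)|$,
$$|\tilde\psi-\psi|\le C(W+\delta).\tag{5}$$

**Expansion of $\bar U$.** Given $A_1,A_2$, the two outcomes are independent. By (4), the expression in braces in $U$ has conditional mean
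$$(\Delta_1-\Delta_2)(1+\chi_1\Delta_1+\chi_2\Delta_2)+O(|\Delta_1|^3+|\Delta_2|^3).$$
Substituting for $\Delta_i$, this equals
$$(r_1-r_2)+v^\top(A_1Z_1-A_2Z_2)+O\big(|r_1-r_2|\bar r+\bar r^3+|v|\bar r+|v|^2\big).$$
The vector $D_1-D_2$ is bounded and has mean $\rho_1Z_1-\rho_2Z_2$. Hence
$$|\bar U(\varphi)-Gv|\le C(\mathcal R+\delta|v|+|v|^2),\tag{6}$$
where $G=\mathbb P_N\mathbb E[(D_1-D_2)(A_1Z_1-A_2Z_2)^\top]$.

**A lower bound for $G$.** Take a unit vector $v$ and write $z_i=v^\top Z_i$. One pair contributes
$$q=\alpha_1z_1^2+\alpha_2z_2^2-\sigma z_1z_2$$
to $v^\top Gv$, where $\alpha_i=\pi_i(1-\tilde\pi_i)\ge\eta^2$ and $\sigma=\rho_1\pi_2+\rho_2\pi_1$. If $|\sigma|\le\eta^2$, then $q\ge\eta^2(z_1^2+z_2^2)/2$.

Otherwise $|\rho_1|+|\rho_2|\ge\eta^2$. We use
$$\alpha_1+\alpha_2-\sigma=\mathbb E[(A_1-A_2-\tilde\pi_1+\tilde\pi_2)(A_1-A_2)]\ge2\eta\,\mathbb P(A_1\ne A_2)\ge2\eta^2$$
and the identity
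$$2q=(\alpha_1+\alpha_2-\sigma)(z_1^2+z_2^2)+(\alpha_1-\alpha_2)(z_1^2-z_2^2)+\sigma(z_1-z_2)^2 .$$
They give $q\ge\eta^2(z_1^2+z_2^2)-C|Z_1-Z_2|$. In both cases, therefore,
$$q\ge\tfrac12\eta^2(z_1^2+z_2^2)-C(|\rho_1|+|\rho_2|)|Z_1-Z_2| .$$
For small $c_0$, (2) yields $v^\top Gv\ge\eta^2\lambda/4$.

**Conclusion.** Choose $a_0$ small, and then $c'>0$ small in terms of $a_0$. Suppose $W+\delta\le c'$. By (5), $\psi$ is feasible in the second minimization and $|\hat\psi-\psi|\le2a_0$. Thus
$$|\bar U(\hat\psi)|\le|\bar U(\psi)|+2W\le C\mathcal R+2W.$$
At $\varphi=\hat\psi$, the terms $C\delta|v|$ and $C|v|^2$ in (6) sum to at most $\eta^2\lambda|v|/8$. It follows that $|\hat\psi-\psi|\le C(W+\mathcal R)$.

If $W+\delta>c'$, then $W+\mathcal R\ge W+\delta^3\ge c$ by Jensen's inequality. The same bound then follows from $|\hat\psi-\psi|\le2B$. Taking expectations proves the theorem. ∎

**Proof of Corollary 1.** At most $b_n^{-d}=o(n)$ patients are unpaired, so $N/n\to1/2$. Let $F$ be bounded and measurable, and let $F_0$ be continuous on $[0,1]^d$. Then
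$$\mathbb P_N|F(X_1)-F(X_2)|\le o(1)+N^{-1}\sum_{i\le n}|F-F_0|(X_i).$$
Continuous functions are dense in $L^1$ of the law of $X$, so the left side tends to zero in mean. Applied to $z$, this and the law of large numbers show that (2) holds with probability tending to one. Applied to $r$, it gives $\limsup\mathbb E\mathcal R\le2\,\mathbb E|r(X)|^3$. Theorem 1 and the boundedness of $\Psi$ finish the proof. ∎

## Appendix B. Proof of Theorem 2: Uniform consistency and rate

We may assume that $n$ is large. Write $\operatorname{osc}_KF=\sup_KF-\inf_KF$.

**Lemma 1.** *Let $F\in\mathcal F$, and cut a cube $K$ of side $s$ into $k^d$ congruent subcubes $J$. Then*
$$k^{-d}\sum_J\operatorname{osc}_JF\le C(\operatorname{osc}_KF+s)/k .$$
*The same bound holds if the sum runs over all blocks of $3^d$ adjacent subcubes.*

*Proof.* Reverse coordinates so that $F_+=F+L\sum_lx_l$ is nondecreasing. Group the subcubes into chains whose indices advance by $(1,\dots,1)$. There are at most $dk^{d-1}$ chains. Along a chain, each point of a subcube lies coordinatewise below each point of the next. The oscillations of $F_+$ along a chain therefore sum to at most $\operatorname{osc}_KF_+$.

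On any cube, the oscillations of $F$ and $F_+$ differ by at most $Ld$ times its side. This proves the first claim. For blocks, use at most $3dk^{d-1}$ chains advancing by $(3,\dots,3)$. ∎

**The pilot fit on retained cubes.** Put $t_K=g(\mathbb E[Y\mid X\in K,A=0])$, which lies between $\inf_Kf$ and $\sup_Kf$. The number of untreated pilot patients in $K$ is binomial with mean at least $cnH^d\ge cH^{-2}$. Given this number, their outcomes are independent Bernoulli variables with mean $h(t_K)$. The Chernoff and Hoeffding bounds, with the Lipschitz property of $g$ on $h(I)$, give $\mathbb E|\hat t_K-t_K|^3\le CH^3$.

For an interior cube $K$, let $E_K$ be the largest of these errors over its block. Then $\mathbb EE_K^3\le CH^3$. The cube has two opposite diagonal neighbors $K^-$ and $K^+$ such that
$$t_{K^-}-2LdH\le f(x)\le t_{K^+}+2LdH\qquad(x\in K).$$
Consequently
$$\sup_K|r|\le V_K+E_K+2LdH.\tag{7}$$

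Next, $V_K$ is at most $2E_K$ plus the oscillation of $f$ over the block. Let $\bar V=M^{-d}\sum_KV_K$, summing over interior cubes. Lemma 1 for the unit cube and Minkowski's inequality give $\mathbb E\bar V^3\le CH^3$.

If $K$ is retained, more than $\eta\lambda M^d/4$ cubes have range at least $V_K$, so $V_K\le4\bar V/(\eta\lambda)$. Set $\delta_K=\sup_K|r|$ for retained cubes and $\delta_K=0$ otherwise. By (7),
$$\mathbb E\delta_K^3\le CH^3\quad\text{for every }K.\tag{8}$$
The discarded region has probability at most $\lambda/4+2dH/\eta\le\lambda/2$. Hence, for every pilot sample,
$$\mathbb E_X[ZZ^\top\mathbb I(X\text{ is in a retained cube})]\succeq(\lambda/2)\,\mathrm{Id}.\tag{9}$$

**The pairs.** Condition on the pilot sample and put $N_*=n^2b^d$. Since $nb^d\le1$, each retained cell supplies a pair with probability between $c(nb^d)^2$ and $C(nb^d)^2$. Given the cell labels of all patients, the paired covariates are independent draws from the law of $X$ within their cells. So, for any nonnegative function $F$,
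$$\mathbb E\sum_{\rm pairs}F(X_1,X_2)\asymp N_*\,b^d\sum_{J\ \rm retained}\mathbb E[F(X_1,X_2)\mid X_1,X_2\in J].\tag{10}$$

Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Thus, if $0\le F\le2$, the contributions of different cells have nonpositive covariance, and their sum has variance at most $CN_*$.

Apply this to $F=1$ and to $F=(v^\top Z_1)^2+(v^\top Z_2)^2$, for finitely many unit vectors $v$ whose quadratic forms determine a symmetric matrix. By (9), (10) and Chebyshev's inequality, there is an event $\mathcal E$ of probability at least $1-C/N_*$ on which $N\asymp N_*$ and the first condition in (2) holds with a fixed positive constant. This event depends only on the pilot sample and the covariates. The second condition holds because $|Z_1-Z_2|\le Cb$.

**The remainder.** The function $\tilde f$ is constant on each cube. In case (a), a pair in a cell $J\subset K$ therefore has summand in (3) at most
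$$(\delta_K+2\varepsilon)\operatorname{osc}_Jf+\delta_K^3 .$$
For retained $K$ we have $\operatorname{osc}_Kf\le2\delta_K$. By (10), Lemma 1 and (8),
$$\mathbb E[\mathcal R\,\mathbb I_{\mathcal E}]\le CH^d\sum_K\mathbb E\Big[\frac{(\delta_K+\varepsilon)(\delta_K+H)}m+\delta_K^3\Big]\le C(b\bar\varepsilon+H^3).$$

In case (b), bound the term involving $\rho$ by $2\delta_K(\operatorname{osc}_J\pi+\operatorname{osc}_J\tilde\pi+Cb)$ instead. By Lemma 1, the bracket averages to at most $Cb$ over the full grid of side $b$. By (8), this term contributes at most $CHb$. So the last display holds with $\varepsilon=0$.

Theorem 1 on $\mathcal E$, and the bound $2B$ off $\mathcal E$, now give
$$\mathbb E|\hat\psi-\psi|\le C\big\{(n^2b^d)^{-1/2}+b\bar\varepsilon+H^3\big\}.$$
The side $b$ is within a constant factor of the minimum in Step 4, so the first two terms are at most $CR_n(\varepsilon)$. Finally, $H^3\le n^{-3/(d+2)}\le n^{-2/(d+2)}\bar\varepsilon^{\,d/(d+2)}$. ∎

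## Appendix C. Proof of Theorem 3: Minimax lower bound

We vary only the first coordinate of $\psi$, so the blip is a constant $\theta$. We use Le Cam's inequality: if two priors have blips $\theta$ and $\theta'$, and the resulting laws of the data are at total variation distance at most $1/2$, then the minimax mean error is at least $c|\theta-\theta'|$. A constant $f$ and $|\theta-\theta'|=cn^{-1/2}$ give the bound $cn^{-1/2}$.

It remains to prove the bounds
$$c\,n^{-(3d+4)/(d+2)^2}(\log n)^{-10}\quad\text{when }\pi\equiv1/2,\tag{11}$$
$$c\,n^{-2/(d+2)}\varepsilon^{d/(d+2)}\quad\text{when }\varepsilon\ge n^{-1/(d+2)}.\tag{12}$$
These suffice because $R_n(\varepsilon)\le2R_n(0)$ for smaller $\varepsilon$.

The proof of (11) perturbs $f$ on sets of mutually incomparable cells, as in Han et al. (2019), and matches moments, as in Lepski et al. (1999). Its new element is to place rare jumps at random positions in every cube and to match the joint moments of their heights and their effects on the blip. The proof of (12) adapts the construction of Robins et al. (2009).

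Since $\chi$ is analytic and not constant, there is $t_0$ in the interior of $I$ with $\chi'(t_0)\ne0$. Fix a small $\theta_0$, interior to the allowed range of blips, such that $\chi(t_0+\theta_0)<\chi(t_0)$.

### C.1 Two lemmas

The first lemma is an exact local form of noncollapsibility.

**Lemma 2.** *There are $c_1,C_1>0$ such that, if $|t-t_0|\le c_1$, $|\theta-\theta_0|\le c_1$ and $0\le v\le c_1$, there exist $t^\pm\in I$ with $|t^\pm-t|\le C_1\sqrt v$ and*
$$\tfrac12\{h(t^++a\theta)+h(t^-+a\theta)\}=h\{t+a(\theta-v)\},\qquad a=0,1 .$$

*Proof.* Let $\Gamma(\mu,w)=g\big(\{h(\mu+\sqrt w)+h(\mu-\sqrt w)\}/2\big)$. The average is even in $\sqrt w$, so $\Gamma$ extends analytically across $w=0$, with $\Gamma=\mu+\chi(\mu)w+O(w^2)$. Consider the map
$$(\mu,w)\mapsto\big(\Gamma(\mu,w),\ \theta+\Gamma(\mu,w)-\Gamma(\mu+\theta,w)\big).$$
It fixes the points $(\mu,0)$, and its second component is $w\{\chi(\mu)-\chi(\mu+\theta)+O(w)\}$. Its Jacobian determinant is therefore positive at $(t_0,0)$ when $\theta=\theta_0$.

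The inverse function theorem, with $\theta$ as a parameter, gives a continuously varying preimage of $(t,v)$. The two expansions show that $0\le w\le Cv$ and $|\mu-t|\le Cv$. Take $t^\pm=\mu\pm\sqrt w$. ∎

**Lemma 3.** *There is an absolute constant $c_2\in(0,1]$ with the following property. For integers $Q\ge2$ and $m\ge1$, put $y_*=c_2/(mQ^6)$ and $\Omega=[Q^{-2},1]\times[-Q^{-4},0]$. There are probability measures $\nu_0,\nu_1$ on $\Omega$ such that the two laws*
$$(1-1/m)\,\mathrm{Dirac}_{(0,\,jy_*)}+\nu_j/m,\qquad j=0,1,$$
*have equal moments of every total degree at most $Q$.*

*Proof.* Let $P$ have degree at most $Q$ and satisfy $|P|\le1$ on $\Omega$. A univariate polynomial of degree at most $Q$, bounded by 1 on an interval of length $s$, is bounded within distance $2s/Q^2$ of that interval by the Chebyshev value $T_Q(1+4/Q^2)\le\cosh\sqrt8$. Applying this in each variable gives $|P(0,y)|\le C$ for $-Q^{-4}\le y\le Q^{-6}$.

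Markov's polynomial inequality then gives $|\partial_yP(0,y)|\le CQ^6$ on that interval. For small $c_2$, the functional
$$P\mapsto(m-1)\{P(0,y_*)-P(0,0)\}$$
thus has norm at most 1 for the supremum norm on $\Omega$.

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $\Omega$ of total variation at most 1. This measure has total mass zero, so it equals $\nu_0-\nu_1$ for some probability measures $\nu_0,\nu_1$. Dividing the representation by $m$ gives the claim. ∎

### C.2 The priors for (11)

Let
$$H=1/\lceil n^{1/(d+2)}\rceil,\qquad m=\lceil n^{d/(d+2)^2}\rceil,\qquad Q=\lceil\log n\rceil,\qquad\tau=H/Q^2 .$$
Under prior $j\in\{0,1\}$ the blip is $\theta_j=\theta_0+j\tau^2y_*$. The separation is
$$\theta_1-\theta_0=\frac{c_2H^2}{mQ^{10}}\asymp n^{-(3d+4)/(d+2)^2}(\log n)^{-10}.\tag{13}$$

Cut $[0,1]^d$ into cubes of side $H$, and each cube into $m^d$ cells. Index both from zero in each coordinate. The cube with index $(k_1,\dots,k_d)$ has base level $\beta=t_0+c_3H\sum_lk_l$, where $c_3=c_1/(2d)$. Within a cube, *layer* $\ell$ consists of the cells whose indices sum to $\ell$. There are at most $dm$ layers.

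Construct $f$ independently in each cube, as follows.

1. Make each layer *active* with probability $1/m$, independently. An active layer receives an independent mark $(a_\ell,y_\ell)\sim\nu_j$. An inactive layer receives the mark $(0,jy_*)$.
2. If more than $Q$ layers are active, reset all layers of the cube to inactive.
3. With $C_2=2C_1$, put
$$t_\ell=\beta+C_2\tau\Big(a_\ell+2\sum_{\ell'<\ell}a_{\ell'}\Big),\qquad v_\ell=\tau^2(jy_*-y_\ell).$$
4. Apply Lemma 2 to $(t_\ell,\theta_j,v_\ell)$. On each cell of layer $\ell$, set $f$ equal to $t_\ell^+$ or $t_\ell^-$ according to an independent fair coin.

Every such $f$ is nondecreasing when $n$ is large. To see this, note that $0\le v_\ell\le2\tau^2a_\ell^2$ for both kinds of layer. The values on layer $\ell$ therefore lie in
$$\Big[\beta+2C_2\tau\sum_{\ell'<\ell}a_{\ell'},\ \ \beta+2C_2\tau\sum_{\ell'\le\ell}a_{\ell'}\Big].$$
If $x\le x'$ lie in different cells of one cube, then $x'$ is in a strictly higher layer, so $f(x)\le f(x')$. If they lie in different cubes, the base level rises by at least $c_3H$, whereas $0\le f-\beta\le2C_2H/Q\le c_3H$.

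### C.3 The two priors cannot be distinguished

Condition on all $(X_i,A_i)$, whose law is the same under both priors. Outcomes in different cubes are then independent. By a Chernoff bound, with probability tending to one every cube holds at most $2nH^d\le2H^{-2}$ patients. Assume this, and fix a cube $K$ with $n_K$ patients.

Let $\mathbb P_*$ make their outcomes independent with means $q_i=h(\beta+A_i\theta_0)$. Define
$$\xi_i=\frac{Y_i-q_i}{\sqrt{q_i(1-q_i)}},\qquad F_i(x)=\frac{h(\beta+A_i\theta_0+x)-q_i}{\sqrt{q_i(1-q_i)}} .$$
The products $\prod_{i\in T}\xi_i$, over subsets $T$ of these patients, are orthonormal in $L^2(\mathbb P_*)$. Write $\|\cdot\|$ for the norm of that space.

Put $u_i=F_i\{f(X_i)-\beta+A_i(\theta_j-\theta_0)\}$. For a patient in layer $\ell$, Lemma 2 and the identity $\theta_j-v_\ell=\theta_0+\tau^2y_\ell$ show that the average of $u_i$ over the coin is
$$\bar u_i=F_i(\Delta_i),\qquad\Delta_i=t_\ell-\beta+A_i\tau^2y_\ell .$$
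Here $\Delta_i$ is a linear form in the marks, and it is the same form under both priors.

With $\omega=CH/Q$ for a large enough constant, we have $|u_i|,|\bar u_i|\le\omega$ and $n_K\omega^2\le C/Q^2$. Let $\mathbb E_j$ average over prior $j$, and define
$$\Lambda_j=\mathbb E_j\prod_i(1+u_i\xi_i),\qquad\bar\Lambda_j=\mathbb E_j\prod_i(1+\bar u_i\xi_i).$$
Both are probability densities with respect to $\mathbb P_*$, and $\Lambda_j$ is the density of the outcomes under prior $j$.

**Patients sharing a cell.** Let $n_2(T)$ count the pairs in $T$ that share a cell, and let $n_2(K)$ count all such pairs in the cube. Given the marks, the average of $\prod_Tu_i$ over the coins equals $\prod_T\bar u_i$ unless one of these pairs lies in an active layer. That event has probability at most $n_2(T)/m$.

The coefficient of $\Lambda_j-\bar\Lambda_j$ at $T$ is thus at most $2\omega^{|T|}n_2(T)/m$ in absolute value. Since $n_2(T)\le2^{|T|}$,
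$$\|\Lambda_j-\bar\Lambda_j\|^2\le\frac4{m^2}\sum_Tn_2(T)(2\omega^2)^{|T|}\le\frac{16\,\omega^4n_2(K)}{m^2}(1+2\omega^2)^{n_K}\le\frac{C\omega^4n_2(K)}{m^2}.\tag{14}$$

**Moment matching.** Consider the marks before the reset, and let $s$ be the number of active layers. Then $|\Delta_i|\le C\tau\max(s,Q)$. The function
$$\zeta\mapsto\prod_{i\in T}F_i(\zeta\Delta_i)$$
is therefore holomorphic and bounded by $\omega^{|T|}$ on the disk $|\zeta|\le2Q/\max(s,Q)$.

Let $P_T$ be its Taylor polynomial of degree $Q$, evaluated at $\zeta=1$. This is a polynomial of degree at most $Q$ in the marks. By Lemma 3 and the independence of the layers, it has the same mean under both priors before the reset.

Cauchy's estimates give
$$\Big|\prod_T\bar u_i-P_T\Big|\le2^{-Q}\omega^{|T|}\quad\text{and}\quad|P_T|\le2\omega^{|T|}\qquad(s\le Q),$$
$$|P_T|\le2\omega^{|T|}(s/Q)^Q\le2\omega^{|T|}e^s\qquad(s>Q).$$
The count $s$ is binomial with mean at most $d$, so
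$$\mathbb E[e^s\,\mathbb I(s>Q)]\le e^{-Q}\,\mathbb Ee^{2s}\le Ce^{-Q}.$$
The reset thus changes the mean of $P_T$ by at most $Ce^{-Q}\omega^{|T|}$. It follows that the coefficients of $\bar\Lambda_0$ and $\bar\Lambda_1$ at $T$ differ by at most $C2^{-Q}\omega^{|T|}$. Hence
$$\|\bar\Lambda_0-\bar\Lambda_1\|^2\le C4^{-Q}(1+\omega^2)^{n_K}\le C4^{-Q}.\tag{15}$$

**Hellinger distance.** For any density $\Lambda$,
$$\|\sqrt\Lambda-\sqrt{\bar\Lambda_j}\|^2\le2\|\Lambda-\bar\Lambda_j\|^2+\mathbb P_*(\bar\Lambda_j<1/2).\tag{16}$$
Indeed, $(\sqrt x-\sqrt y)^2$ is at most $2(x-y)^2$ when $y\ge1/2$, and it is always at most $|x-y|\le1+(x-y)^2$.

By Jensen's inequality,
$$\log\bar\Lambda_j\ge\sum_i(\mathbb E_j\bar u_i)\xi_i-Cn_K\omega^2 .$$
Under $\mathbb P_*$ the $\xi_i$ are independent, centered and bounded. Hoeffding's inequality therefore gives $\mathbb P_*(\bar\Lambda_j<1/2)\le e^{-cQ^2}$.

By (14)–(16) and the triangle inequality, the squared Hellinger distance between $\Lambda_0$ and $\Lambda_1$ is at most
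$$C\big\{\omega^4n_2(K)/m^2+4^{-Q}+e^{-cQ^2}\big\}.$$
Squared Hellinger distance is subadditive over independent cubes, and $\mathbb E\sum_Kn_2(K)\le n^2(H/m)^d$. After averaging over the $(X_i,A_i)$, the squared Hellinger distance between the two laws of the full data is at most
$$C\,\frac{n^2H^{d+4}}{m^{d+2}Q^4}+CH^{-d}\big(4^{-Q}+e^{-cQ^2}\big)+o(1).$$
This tends to zero, because $n^2H^{d+4}\le n^{d/(d+2)}\le m^{d+2}$ and $H^{-d}\le Cn$. Le Cam's inequality and (13) prove (11).

### C.4 An inaccurate treatment model

Let $n^{-1/(d+2)}\le\varepsilon\le1/4$ and $b=1/\lceil(n\varepsilon)^{2/(d+2)}\rceil$. Then $b\le\varepsilon$ and $n^2b^{d+2}\varepsilon^2\le1$, and $b\varepsilon$ has the order in (12). If $nb^d>1$, then $b\varepsilon\le n^{-1/2}$ and the parametric bound suffices. So assume $nb^d\le1$.

Cut $[0,1]^d$ into cells of side $b$, with base levels $\beta=t_0+c_3b\sum_lk_l$. Give each cell an independent fair sign $\sigma$, and set $\pi=1/2+\varepsilon\sigma$ under both priors. Fix a small constant $\gamma>0$.

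Under the first prior, $f=\beta$ and the blip is $\theta_0+\gamma b\varepsilon$. Under the second, the blip is $\theta_0$ and $f=\mu+\sigma w$, where in each cell $\mu$ and $w$ solve
$$\sum_{\sigma=\pm1}(\tfrac12-\varepsilon\sigma)\,h(\mu+\sigma w)=h(\beta),$$
$$\sum_{\sigma=\pm1}(\tfrac12+\varepsilon\sigma)\,h(\mu+\sigma w+\theta_0)=h(\beta+\theta_0+\gamma b\varepsilon).$$

A solution exists with $0\le w\le\gamma b$. The first equation determines a continuous function $\mu(w)=\beta+2\varepsilon w+O(w^2)$ with $|\mu-\beta|\le w$. Applying $g$ to the left side of the second then gives $\beta+\theta_0+4\varepsilon w+O(w^2)$. Since $b\le\varepsilon$, the intermediate value theorem applies for small $\gamma$. Moreover $|f-\beta|\le2\gamma b$, so $f$ is nondecreasing if $4\gamma\le c_3$.

Condition again on all $(X_i,A_i)$, whose law is common to both priors. Cells remain independent. Consider a cell with $k$ patients, and standardize their outcomes to $\xi_i$ using the means under the first prior. The likelihood ratio of the second prior to the first has the form
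$$\mathbb E\Big[\prod_i(1+u_i\xi_i)\ \Big|\ A_1,\dots,A_k\Big],\qquad|u_i|\le C\gamma b,$$
where the expectation is over $\sigma$.

The two equations above say that $\mathbb E[u_i\mid A_i]=0$, so the ratio is 1 when $k\le1$. Each further treatment changes the posterior log-odds of $\sigma$ by at most $C\varepsilon$. Hence $|\mathbb E[u_i\mid A_1,\dots,A_k]|\le Ck\gamma b\varepsilon$. Coefficients of products of two or more $\xi_i$ are at most $(C\gamma b)^2\le C\gamma b\varepsilon$ in absolute value.

The chi-squared divergence in the cell is therefore at most $C4^k\gamma^2b^2\varepsilon^2\,\mathbb I(k\ge2)$. Because $k$ is binomial with mean $nb^d\le1$,
$$\mathbb E[4^k\,\mathbb I(k\ge2)]\le\sum_{l\ge2}\frac{(4nb^d)^l}{l!}\le C(nb^d)^2 .$$
Kullback–Leibler divergence is additive over the $b^{-d}$ cells and is at most the chi-squared divergence in each. For the full data it is thus at most $C\gamma^2n^2b^{d+2}\varepsilon^2\le C\gamma^2$. For small $\gamma$, Pinsker's and Le Cam's inequalities give (12). ∎
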